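\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\bar{\lambda}}
\newcommand{\pf}{\noindent Proof:\ }
\newcommand{\eop}{\hfill\rule{4pt}{8pt}\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp Gain Conditions for Observer-Based Leader-Following Control of Undirected Switching Networks with a Known Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control law of Hong, Chen and Bushnell, by which second-order followers with first-order observers track a leader of known input and unknown velocity over a connected, undirected, switching graph. Their theorem uses gains $k,l$ with $l\ul\ge2$ and $l\ol\le k-4$, where $[\ul,\ol]$ contains the spectra of the grounded Laplacians. We show that, if the dwell time $\tau$ is known, the same law tracks exponentially when $k\ge4$, $l\ul\ge1$ and $l\ol\le\Gamma(k,\tau)$, for an explicit $\Gamma(k,\tau)\sim\frac14k^2e^{k\tau}$. As $k\to\infty$ with $\tau$ and $l\ul$ fixed, the constants $1$ and $\frac14$ are best possible over the class of all networks with these spectral bounds. Thus $k$ need only be logarithmic in $\kappa=\ol/\ul$ rather than linear. We also find the trade-off between the two gains: for large $\kappa$, raising $l$ reduces the least $k$ from about $(\ln\kappa)/\tau$ to about $(\ln\kappa)/(2\tau)$, and no further. An error bound under disturbances and a numerical example complete the paper.
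\end{abstract}

\section{Introduction}

In leader-following control, a group of agents has to reproduce the motion of a leader that few of them can sense. When the leader's velocity is unavailable, each follower needs an observer. Hong, Hu, and Gao (2006) designed one for first-order followers. Hong, Chen, and Bushnell (2008, 2018) treated second-order followers, by a law with two gains $k$ and $l$ in which no estimates are exchanged. They proved tracking on connected switching graphs when
\begin{equation}\label{old}
l\ul\ge2,\qquad l\ol\le k-4,
\end{equation}
where $\ul$ and $\ol$ bound the eigenvalues of the grounded Laplacians. Hence $k\ge4+2\kappa$ with $\kappa=\ol/\ul$. This is costly, because the law never converges at a rate above $3/k$ (Remark~\ref{rate}), and $\kappa$ can be of order $n^3$ for $n$ followers with unit weights.

Later work has mainly enlarged the classes of agents and graphs. Common Lyapunov functions (CLFs) were used by Gao, Zhang, and Chen (2012) for double integrators on directed graphs, and by Valcher and Zorzan (2017) for general single-input agents. Jointly connected graphs were treated by Su and Huang (2012), and by Chen, Liu, and Huang (2026) for unstable agents with relative state feedback. The last paper uses the dwell time in choosing its gain, as do the relative output design of Yang et al.\ (2014) and the observer of Koo, Lee, and Shim (2026), which exchanges estimates. As far as we know, the gains that the law of Hong et al.\ (2008) needs under a dwell time have not been determined. The usual dwell-time estimate (Morse, 1996) compares the transient growth after a switch with the slowest decay rate, and for this law that rate deteriorates as $k$ increases.

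This paper determines the required gains, keeping the law and the graph assumptions of Hong et al. They assume a dwell time $\tau>0$, but (\ref{old}) does not use its value. We use it, and replace (\ref{old}) by an explicit condition of the form
$$
l\ul\ge1,\qquad l\ol\le\bigl(\tfrac14-o(1)\bigr)k^2e^{k\tau}
$$
(Theorem~\ref{thm1}). As $k\to\infty$ with $\tau$ and $l\ul$ fixed, both constants are optimal in the worst case over networks with the given spectral bounds (Theorem~\ref{thm2}). Theorem~\ref{thm3} lets $l\ul$ grow and finds the threshold up to powers of $k$. No CLF can certify gains this small when $\kappa$ is large (Remark~\ref{clf}). Instead, we construct a quadratic function that may grow after a switch but has decreased by the next one. Testing decrease at switching times is a familiar device (Geromel \& Colaneri, 2006). Our counterexamples adapt two classical mechanisms of instability, namely rotating coefficients (Markus \& Yamabe, 1960) and periodically switched stiffness (Meissner, 1918).

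\section{Preliminaries}

The $n$ followers are the vertices of an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Follower $i$ senses the leader with weight $b_i\ge0$. A weight is zero while its link is absent. The grounded Laplacian $H=L+\diag(b_1,\dots,b_n)$ is symmetric and positive semidefinite. The graph is called \emph{connected} if every component contains a follower with $b_i>0$, and then $H$ is positive definite (Hong et al., 2006, Lemma 3).

The topology switches within a finite family $H_p$, $p\in\mathcal P$. It is constant on intervals $[t_j,t_{j+1})$ with $t_0=0$ and $t_{j+1}-t_j\ge\tau>0$. After subdividing long intervals, we may assume $t_{j+1}-t_j\le2\tau$. Except in Theorem~\ref{thm4}, all graphs are connected and all eigenvalues of all $H_p$ lie in $[\ul,\ol]\subset(0,\infty)$.

The leader and the followers obey
\begin{equation}\label{agents}
\dot x_0=v_0,\quad \dot v_0=u_0,\qquad
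\dot x_i=v_i+\delta_i^1,\quad \dot v_i=u_i+\delta_i^2,\quad i=1,\dots,n,
\end{equation}
where $|\delta_i^j(t)|\le\Delta$. Follower $i$ knows $u_0$, its own velocity $v_i$, and
$$
e_i=\sum_j a_{ij}(t)(x_i-x_j)+b_i(t)(x_i-x_0).
$$
Spatial coordinates decouple, so we take $x_i,v_i\in\mathbb R$. \emph{Tracking} means that $x_i-x_0\to0$ and $v_i-v_0\to0$ for all $i$ and all initial states.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $Q_\varphi$ for the rotation of the plane by the angle $\varphi$. The next lemma supplies the graphs used to prove sharpness.

\begin{lemma}\label{lem1}
Let $n\ge3$, $\varphi=\pi/n$ and $0<\lambda_1<\lambda_2$. There are connected graphs on $n$ followers, indexed by $p$ modulo $n$, and an injective linear map $J:\mathbb R^2\to\mathbb R^n$, such that each $H_p$ has spectrum $\{\lambda_1,\lambda_2\}$ and
$$
H_pJ=J\,Q_{p\varphi}\diag(\lambda_1,\lambda_2)\,Q_{p\varphi}^T .
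$$
\end{lemma}

\pf Label the followers modulo $n$, and link each to the leader with weight $\lambda_1$. In graph $p$, link $j$ and $p-j$ with weight $(\lambda_2-\lambda_1)/2$ whenever they are distinct. Then $H_p=\lambda_1I+\frac12(\lambda_2-\lambda_1)(I-S_p)$, where $S_p$ is the matrix of the involution $j\mapsto p-j$. Put $(Ju)_j=u_1\cos2j\varphi+u_2\sin2j\varphi$. The involution sends the angle $2j\varphi$ to $2p\varphi-2j\varphi$, which is the reflection in the line at angle $p\varphi$. Thus $S_pJ=JQ_{p\varphi}\diag(1,-1)Q_{p\varphi}^T$, and the claim follows. \eop

\section{Main Results}

The controller and observer of Hong et al., in the corrected form of their 2018 version, are
\begin{equation}\label{law}
u_i=u_0-k(v_i-\hat v_i)-l\,e_i,\qquad
\dot{\hat v}_i=u_0-\frac{l}{k^2}\,e_i,
\end{equation}
with $k,l>0$. We take $\Delta=0$ until Theorem~\ref{thm4}. On a fixed graph, an eigenvalue $h>0$ of $lH$ contributes the factor
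$$
\chi_h(s)=s^3+ks^2+hs+h/k
$$
to the characteristic polynomial of the errors. It is Hurwitz exactly when $k>1$, which we assume from now on. Put
$$
a=1/k,\qquad g=k-a,\qquad \gamma=g/2,\qquad q=h-ag,
$$
and note that $ag=1-a^2$. Define the error coordinates
$$
\xi_i=x_i-x_0,\quad \eta_i=v_i-v_0,\quad y_i=g\xi_i+\eta_i,\quad w_i=k^2(\hat v_i-v_0)-y_i,
$$
and let $z=(y,\eta,w)\in\mathbb R^{3n}$. These coordinates do not depend on the graph.

While the graph is fixed, expand $y,\eta,w$ in an orthonormal eigenbasis of $H$, as in Fax and Murray (2004). This preserves $|z|$ and splits the closed loop into $n$ \emph{modes}
\begin{equation}\label{mode}
\dot y=-q\xi+aw,\qquad \dot\eta=-q\xi-g\eta+aw,\qquad \dot w=-ag\xi-aw,
\end{equation}
one for each eigenvalue $h$ of $lH$, where $\xi=(y-\eta)/g$. Let $E_h(t)$ be the $3\times3$ transition matrix of (\ref{mode}). The last equation of (\ref{mode}) does not involve $h$, and shows that $\xi\to0$ implies $w\to0$. Tracking is therefore equivalent to $z\to0$.

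With $x_+=\max\{x,0\}$, set
\begin{equation}\label{Gamma}
\Gamma(k,\tau)=\max\left\{k^2-4,\ \frac14\Bigl(k-\frac1k\Bigr)^2\Bigl(1-\frac{64}{k^3\tau}\Bigr)_+^2e^{(k-2/k)\tau}\right\},
\qquad
\beta(h)=\min\left\{\frac a2,\ \frac{h-ag}{g}\right\}.
\end{equation}
The function $\beta$ is nondecreasing, with $\beta(0)=-a$, $\beta(1)>0$ and $\beta(h)=a/2$ for $h\ge3/2$.

\begin{lemma}\label{lem2}
Let $k\ge4$ and $0\le h\le\Gamma(k,\tau)$. Then
$$
\|E_h(t)\|\le e^{-\beta(h)t}\quad(t\ge\tau),\qquad
\|E_h(t)\|\le(2+\sqrt h)\,e^{-\beta(h)t}\quad(t\ge0).
$$
If $h\le k^2-4$, the first bound holds for all $t\ge0$.
\end{lemma}

\pf Suppose first that $h\le k^2-4$, and let $V=y^2+\eta^2+w^2$. Along (\ref{mode}),
$$
\tfrac12\dot V=-\frac qg\,y^2-\Bigl(g-\frac qg\Bigr)\eta^2+2aw\eta-aw^2
\le-\frac qg\,y^2-\Bigl(g-\frac qg-2a\Bigr)\eta^2-\frac a2w^2 .
$$
The inequality $g-q/g-2a\ge a/2$ is equivalent to $h\le k^2-\frac72+\frac52a^2$, which holds. Hence $\dot V\le-2\beta(h)V$.

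Now let $h>k^2-4$. Then $\beta(h)=a/2$, the second term in (\ref{Gamma}) is the larger, and $\mu=64/(k^3\tau)<1$. Put
$$
X=\frac{y-\eta}{\sqrt2},\qquad Y=\frac{y+\eta}{\sqrt2},\qquad R=\sqrt{q/\gamma^2-1},\qquad c=\sqrt2\,a .
$$
Since $q>k^2-5\ge2\gamma^2$, we have $1\le R\le\sqrt h/\gamma$. System (\ref{mode}) becomes
\begin{equation}\label{XY}
\dot X=-\gamma X+\gamma Y,\qquad \dot Y=-\gamma R^2X-\gamma Y+cw,\qquad \dot w=-aw-cX .
\end{equation}
Let $r=(X^2+Y^2)^{1/2}$ and $N=(R^2X^2+Y^2)^{1/2}$, so that $V=r^2+w^2$ and $r\le N\le Rr$. From (\ref{XY}), $\frac12\frac{d}{dt}N^2=-\gamma N^2+cwY$. The upper right derivatives therefore satisfy
$$
D^+N\le-\gamma N+c|w|,\qquad D^+|w|\le(c/R)N-a|w| .
$$
The matrix $A$ of this system has positive off-diagonal entries, so $(N,|w|)^T$ is bounded componentwise by $e^{At}$ times its initial value. Let $d=\gamma-a$, and define $\delta>0$ by $\delta(d+\delta)=c^2/R$. Then
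$$
e^{At}=\frac{e^{-(a-\delta)t}}{d+2\delta}\begin{pmatrix}\delta&c\\ c/R&d+\delta\end{pmatrix}
+\frac{e^{-(\gamma+\delta)t}}{d+2\delta}\begin{pmatrix}d+\delta&-c\\ -c/R&\delta\end{pmatrix}.
$$
Put $\varepsilon=c/d$. Using $N(0)\le Rr(0)$ and $R\delta\le c^2/d$, we obtain
\begin{equation}\label{comp}
\begin{pmatrix}N(t)\\ |w(t)|\end{pmatrix}\le
\left[Re^{-\gamma t}\begin{pmatrix}1&0\\0&0\end{pmatrix}
+e^{-(a-\delta)t}\begin{pmatrix}\varepsilon^2&\varepsilon\\ \varepsilon&1\end{pmatrix}\right]
\begin{pmatrix}r(0)\\ |w(0)|\end{pmatrix}.
\end{equation}
Since $k\ge4$, we have $d\ge13k/32$. Consequently
$$
\delta\le\frac{c^2}{d}\le\frac{4a}{13},\qquad
\varepsilon^2\le\frac{2048}{169k^4}<1,\qquad
\Bigl(\frac a2-\delta\Bigr)\tau\ge\frac{5a\tau}{26}\ge\frac{\varepsilon^2}{\mu}.
$$
The bracket in (\ref{comp}) thus has norm at most $(R+2)e^{-at/2}$, which gives the second bound of the lemma.

For $t\ge\tau$, the assumption $h\le\Gamma$ gives $Re^{-\gamma t}\le(1-\mu)e^{-at/2}$. Also $e^{-(a-\delta)t}\le e^{-at/2}/(1+\varepsilon^2/\mu)$. So the bracket is entrywise at most $e^{-at/2}S$, where $S$ is the symmetric matrix of the quadratic form
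$$
(1-\mu)u_1^2+\frac{(\varepsilon u_1+u_2)^2}{1+\varepsilon^2/\mu}.
$$
By the Cauchy--Schwarz inequality the last term is at most $\mu u_1^2+u_2^2$. Hence $\|S\|\le1$, which gives the first bound. \eop

\begin{theorem}\label{thm1}
Consider (\ref{agents}) with $\Delta=0$ under the law (\ref{law}). Let the graphs be connected, with spectra in $[\ul,\ol]$ and dwell time $\tau$. If
\begin{equation}\label{new}
k\ge4,\qquad l\ul\ge1,\qquad l\ol\le\Gamma(k,\tau),
\end{equation}
then, for any number of followers,
$$
|z(t)|\le Ke^{-\beta(l\ul)\,t}\,|z(0)|,\qquad K=2+(l\ol)^{1/2}.
$$
Thus tracking is exponential, and its rate is at least $1/(2k)$ if $l\ul\ge3/2$.
\end{theorem}

\pf Over a time $t$ on one graph $H_p$, the transition matrix of $z$ has norm $\max_h\|E_h(t)\|$, where $h$ ranges over the eigenvalues of $lH_p$. Apply the first bound of Lemma~\ref{lem2} on each completed interval $[t_j,t_{j+1}]$, and the second bound on the current interval. \eop

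All gains satisfying (\ref{old}) satisfy (\ref{new}), whatever the value of $\tau$.

\begin{remark}\rm
Hong et al.\ (2018, Remark 2) also allow a free observer gain $k_0>0$ in place of $l/k^2$. Put $\omega=k\sqrt{k_0/l}$ and use $\omega t$ as time. The error system becomes that of (\ref{law}) with gains $k/\omega$ and $l/\omega^2$ and dwell time $\omega\tau$. So Theorem~\ref{thm1} covers that law as well.
\end{remark}

We turn to necessity. Given $k$ and $\tau$, call an interval $[h_1,h_2]\subset(0,\infty)$ \emph{safe} if tracking holds for every $n$, every finite family of graphs with the spectra of all $lH_p$ in $[h_1,h_2]$, and every switching signal with dwell time $\tau$. Single points are safe, and so are subintervals of safe intervals. Define
$$
h^*(k,\tau,h_1)=\sup\{h_2:[h_1,h_2]\text{ is safe}\}.
$$
In all the counterexamples below the switching is periodic, and each link has one fixed weight and is merely turned on and off.

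\begin{theorem}\label{thm2}
Fix $\tau>0$ and $h_1>0$, and let $k\to\infty$.
\begin{itemize}
\item[(i)] If $h_1\ge1$, then $h^*(k,\tau,h_1)=\bigl(\frac14+o(1)\bigr)k^2e^{k\tau}$.
\item[(ii)] If $h_1<1$, then $\limsup h^*(k,\tau,h_1)\le h_1/(1-\sqrt{h_1})^2$.
\end{itemize}
\end{theorem}

\pf The lower bound in (i) is Theorem~\ref{thm1}. For the upper bounds, take the graphs of Lemma~\ref{lem1} with $\lambda_i=h_i/l$. Visit them in the order $p=0,1,2,\dots$, each for a time $t\ge\tau$, and start with $y,\eta,w$ in the range of $J$. In the frame $JQ_{p\varphi}$ the state is a pair of modes with parameters $h_1$ and $h_2$. Passing to the next frame and evolving for time $t$ multiplies this pair by
$$
\mathcal M=\diag\bigl(E_{h_1}(t),E_{h_2}(t)\bigr)\,(Q_\varphi^T\otimes I_3).
$$
If $\mathcal M$ has spectral radius above $1$, then $[h_1,h_2]$ is not safe. In the estimates below, initial states have norm at most $1$.

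(i) Fix $\vartheta>1$, and fix $n$ so large that $\vartheta(1+\cos\varphi)>2$. Choose $h_2$ so that $R=\vartheta e^{\gamma\tau}$ in (\ref{XY}). Then $h_2\sim\vartheta^2k^2e^{k\tau}/4$. Choose $t\in[\tau,\tau+2\pi/(\gamma R)]$ with $\sin(\gamma Rt)=1$, so that $Re^{-\gamma t}\to\vartheta$. We compute the limit of $\mathcal M$ in the coordinates $(X,Y,w)$.

The mode $h_1$ is bounded by Lemma~\ref{lem2}, so (\ref{mode}) gives $\dot y=O(a)$, $\dot w=O(a)$ and $\dot\eta=-g\eta+O(a)$. Hence $E_{h_1}(t)$ tends to the map $(y,\eta,w)\mapsto(y,0,w)$, that is,
$$
(X,Y,w)\mapsto\bigl(\tfrac12(X+Y),\tfrac12(X+Y),w\bigr).
$$
For the mode $h_2$, estimate (\ref{comp}) remains valid, since its derivation did not use $h\le\Gamma$. It shows that $|w|$ and $|X|\le N/R$ are bounded uniformly in $k$ and in time. So $w(t)-w(0)=O(a)$. The term $cw$ in (\ref{XY}) changes $(X,Y)$ by $O(c/\gamma)$ in the norm $N$. Without this term, the solution at time $t$ is
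$$
X(t)=e^{-\gamma t}Y(0)/R,\qquad Y(t)=-Re^{-\gamma t}X(0).
$$
Hence $E_{h_2}(t)$ tends to the map $(X,Y,w)\mapsto(0,-\vartheta X,w)$.

The limit of $\mathcal M$ leaves invariant the plane of pairs $\bigl((u_1,u_1,0),(0,u_2,0)\bigr)$, and acts on $(u_1,u_2)$ by
$$
\begin{pmatrix}\cos\varphi&\frac12\sin\varphi\\ \vartheta\sin\varphi&0\end{pmatrix}.
$$
At $1$, the characteristic polynomial of this matrix equals $(1-\cos\varphi)\bigl(1-\frac\vartheta2(1+\cos\varphi)\bigr)<0$. So it has an eigenvalue above $1$. By continuity of eigenvalues, $h^*\le h_2$ for all large $k$. Since $\vartheta>1$ was arbitrary, (i) follows.

(ii) Fix $h_2>h_1/(1-\sqrt{h_1})^2$. Then $h_1+h_2-h_1h_2>2\sqrt{h_1h_2}$, so there is $\omega>0$ with
\begin{equation}\label{det}
\omega^4+(h_1h_2-h_1-h_2)\omega^2+h_1h_2<0 .
\end{equation}
Put $T=\varphi/\omega$ and $t=kT$. For fixed $n$ and $h\in\{h_1,h_2\}$, Lemma~\ref{lem2} bounds the mode by $e^{T}$ on $[0,kT]$ when $k$ is large. Thus $\eta(t')=e^{-gt'}\eta(0)+O(a^2)$ on this interval. Writing (\ref{mode}) in the slow time $at'$, we see that $E_h(kT)$ tends to the map that annihilates $\eta$ and acts on $(y,w)$ by $e^{G_hT}$, where
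$$
G_h=\begin{pmatrix}1-h&1\\-1&-1\end{pmatrix}.
$$
On the $(y,w)$ coordinates of the two modes, the limit of $\mathcal M$ is therefore
$$
\diag\bigl(e^{G_{h_1}T},e^{G_{h_2}T}\bigr)(Q_{\varphi}^T\otimes I_2)=I+TG+O(T^2),\qquad
G=\begin{pmatrix}G_{h_1}&\omega I\\-\omega I&G_{h_2}\end{pmatrix}.
$$
Now $\det G=\det(G_{h_1}G_{h_2}+\omega^2I)$ is the left side of (\ref{det}), so $G$ has a positive eigenvalue. Fix $n$ so large, and hence $T$ so small, that the limit matrix has spectral radius above $1$. For all large $k$ the same is true of $\mathcal M$, and $kT\ge\tau$. Thus $h^*\le h_2$. \eop

Next we let $h_1$ depend on $k$, to see what a larger gain $l$ can achieve.

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for all $k>1$ and $\tau>0$, every safe interval satisfies $h_2/h_1\le Ck^{10}e^{2k\tau}$.
\item[(ii)] For each $\tau>0$ there is $k_\tau$ such that, for all $k\ge k_\tau$ and all $h_1\ge1$,
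$$
k^{-16}M\le h^*(k,\tau,h_1)\le k^{21}M,\qquad M=\min\bigl\{h_1^4e^{k\tau},\ h_1e^{2k\tau}\bigr\}.
$$
\end{itemize}
\end{theorem}

\pf In this proof $E_h(t)=e^{F_ht}$ is written in the coordinates $(\xi,\eta,aw)$, where
$$
F_h=\begin{pmatrix}0&1&0\\-q&-g&1\\-a^2g&0&-a\end{pmatrix},\qquad \chi_h(s)=(s^2+gs+q)(s+a)+a^2g .
$$

\emph{Step 1: roots.} Since $\chi_h(-a)>0>\chi_h(-k)$, there is a root $-\rho$ with $a<\rho<k$. It satisfies
\begin{equation}\label{fact}
h(\rho-a)=\rho^2(k-\rho),\qquad \chi_h(s)=(s+\rho)\bigl(s^2+(k-\rho)s+ah/\rho\bigr).
\end{equation}
Suppose $h\notin(k^{-2},k^4)$. Then $(k-\rho)^2\le ah/\rho$. Indeed, $ah/\rho\ge k^2$ if $h\ge k^4$, while $(k-\rho)^2\le h^2/\rho^2\le ah/\rho$ if $h\le k^{-2}$. The other two roots are therefore $s,\bar s$ with
\begin{equation}\label{roots}
\sqrt h/k\le|s|\le\sqrt h,\qquad -k/2\le\re s<0,\qquad \im s\ge\tfrac{\sqrt3}{2}|s| .
\end{equation}
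From $\chi_h(s)=0$ we get
$$
\frac{s\chi_h'(s)}{h(s+a)}=-2-\frac{s}{s+k}+\frac{s}{s+a},
$$
and the right side has modulus at most $2+4/\sqrt3<5$. Hence
\begin{equation}\label{fast}
\frac{|s+a|}{|\chi_h'(s)|}\ge\frac{1}{5k\sqrt h}.
\end{equation}
If $k\ge4$ and $h\ge k^4$, then (\ref{fact}) first gives $\rho-a\le k^3/h\le a$, and then
\begin{equation}\label{slow}
\frac{a}{2h}\le\rho-a\le\frac{4a}{h},\qquad h-4\le\chi_h'(-\rho)\le h,\qquad |s|^2\ge\frac h2,\qquad |\chi_h'(s)|\ge\frac{3h}4 .
\end{equation}
The last inequality uses $|\chi_h'(s)|=2|s+\rho|\im s$.

\emph{Step 2: projections.} For any simple root $s$ of $\chi_h$, real or not, direct multiplication shows that the spectral projection of $F_h$ is
\begin{equation}\label{proj}
\Pi_h(s)=\frac{\mathbf r(s)\mathbf l(s)^T}{\chi_h'(s)},\qquad
\mathbf r(s)=\Bigl(1,\ s,\ \frac{-a^2g}{s+a}\Bigr)^T,\quad
\mathbf l(s)=\bigl((s+a)(s+g),\ s+a,\ 1\bigr)^T .
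\end{equation}
Let $h_1<h_2$, and let $s_i$ be a simple root of $\chi_{h_i}$. Evaluating $\mathbf l(s_1)^T(F_{h_1}-F_{h_2})\mathbf r(s_2)$ in two ways gives
$$
(s_1-s_2)\,\mathbf l(s_1)^T\mathbf r(s_2)=(h_2-h_1)(s_1+a)\ne0 .
$$
Together with the same identity with the indices exchanged, this yields
\begin{equation}\label{trace}
\tr\bigl(\Pi_{h_2}(s_2)\Pi_{h_1}(s_1)\bigr)=\frac{(h_2-h_1)^2}{(s_1-s_2)^2}\cdot\frac{s_1+a}{\chi_{h_1}'(s_1)}\cdot\frac{s_2+a}{\chi_{h_2}'(s_2)} .
\end{equation}

\emph{Step 3: a consequence of safety.} Let $[h_1,h_2]$ be safe, with $h_2\ge2h_1$ and with both endpoints outside $(k^{-2},k^4)$. Link two followers to the leader with weight $h_1/l$, and switch a link of weight $(h_2-h_1)/(2l)$ between them on and off. The difference of their errors alternates between the modes $h_1$ and $h_2$. Safety under periodic switching forces all eigenvalues of $E_{h_2}(t'')E_{h_1}(t')$ into the open unit disc, so
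$$
\bigl|\tr\bigl(E_{h_2}(t'')E_{h_1}(t')\bigr)\bigr|\le3\qquad\text{for all }t',t''\ge\tau .
$$
For $h\in\{h_1,h_2\}$ put $t_*=\pi/(2\im s)$, with $s$ as in (\ref{roots}). The eigenvalues of $E_h(t_*)$ are $e^{-\rho t_*}$ and $\pm ie^{t_*\re s}$. They lie in the unit disc, at mutual distances at least $e^{-\pi/(2\sqrt3)}>0.4$. For each Lagrange interpolation polynomial on these three nodes, the moduli of the coefficients therefore sum to at most $4/0.4^2=25$. Hence, for every root $s_i$ of $\chi_{h_i}$, the matrix $e^{\tau s_i}\Pi_{h_i}(s_i)$ is a combination of $E_{h_i}(\tau+jt_*)$, $j=0,1,2$, with such coefficients. It follows that
\begin{equation}\label{test}
e^{\tau\re(s_1+s_2)}\,\bigl|\tr\bigl(\Pi_{h_2}(s_2)\Pi_{h_1}(s_1)\bigr)\bigr|\le3\cdot25^2 .
\end{equation}

\emph{Step 4: upper bounds.} Take both $s_1$ and $s_2$ non-real. The first factor in (\ref{trace}) has modulus at least $h_2/16$, so by (\ref{fast}) the trace has modulus at least $\sqrt{h_2/h_1}/(400k^2)$. Then (\ref{test}) gives $h_2/h_1\le Ck^4e^{2k\tau}$ with an absolute constant $C\ge2$. An arbitrary safe interval with $h_2/h_1>2k^6$ has at most one endpoint in $(k^{-2},k^4)$. Moving that endpoint inward to $k^{-2}$ or $k^4$ divides the ratio by at most $k^6$. This proves (i).

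Now let $k\ge\max\{4,\tau\}$, $h_1\ge k^4$ and $h_2\ge2h_1$. Take $s_1$ real and $s_2$ non-real. The first factor in (\ref{trace}) again has modulus at least $h_2/16$. By (\ref{fast}) and (\ref{slow}), the trace has modulus at least $\sqrt{h_2}/(160k^2h_1^2)$. Since $s_1\ge-2/k$, (\ref{test}) gives
$$
h_2\le C'k^4h_1^4e^{k\tau}
$$
with an absolute constant $C'\ge2$. This also holds trivially if $h_2<2h_1$. If $1\le h_1<k^4\le h_2$, apply it to $[k^4,h_2]$. In all cases with $h_1\ge1$ we obtain $h_2\le C'k^{20}h_1^4e^{k\tau}$. With (i), this proves the upper bound in (ii).

\emph{Step 5: lower bound.} If $1\le h_1\le k^4$, then $k^{-16}M\le e^{k\tau}\le\Gamma(k,\tau)$ for large $k$, and Theorem~\ref{thm1} applies. Let $h_1\ge k^4$, $h_2=k^{-12}M$ and $f=e^{-k\tau/2}$. We show that $[h_1,h_2]$ is safe for large $k$.

Let $h\in[h_1,h_2]$ and $t\ge\tau$. The implied constants below are absolute. By (\ref{roots}) and (\ref{slow}), $|\chi_h'|\ge h/2$ at all three roots, and the entries of the vectors in (\ref{proj}) are of the following orders:
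$$
\mathbf r(-\rho)=O(1,1,h),\quad \mathbf l(-\rho)=O(h^{-1},h^{-1},1),\quad
\mathbf r(s)=O(1,h^{1/2},h^{-1/2}),\quad \mathbf l(s)=O(h,h^{1/2},1).
$$
Since $\Pi_h(-\rho)$ has trace $1$, its $(3,3)$ entry is $1+O(h^{-2})$. Also $|e^{st}|\le e^{-(k-2a)\tau/2}=O(f)$ for $k\ge\tau$. Summing over the roots, the entries of $E_h(t)-\diag(0,0,e^{-\rho t})$ are bounded by a constant times those of
\begin{equation}\label{rem}
\begin{pmatrix}
f+h^{-2}&fh^{-1/2}+h^{-2}&h^{-1}\\
fh^{1/2}+h^{-2}&f+h^{-2}&fh^{-1/2}+h^{-1}\\
fh^{-1/2}+h^{-1}&h^{-1}&f+h^{-2}
\end{pmatrix}.
\end{equation}
Put $D=\diag(d_1,1,d_3)$, with $d_1=k^2\max\{1,f\sqrt{h_2}\}$ and $d_3=h_1/k^2$. For large $k$, the two terms in the definition of $M$ give
$$
d_1\le k^{-4}h_1^2,\qquad d_1f\le k^{-4}\sqrt{h_1}.
$$
Multiply (\ref{rem}) by $D$ on the left and $D^{-1}$ on the right. The entries $(1,2)$ and $(3,1)$ become at most $2k^{-4}$, the entries $(1,3)$ and $(3,2)$ at most $k^{-2}$, and all others at most $2k^{-2}$. Therefore
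$$
\|DE_h(t)D^{-1}\|\le e^{-\tau/k}+O(k^{-2})<1
$$
once $k\ge k_\tau$, uniformly in $h_1$, $h$ and $t$. The matrix $D$ does not depend on $h$. As in Theorem~\ref{thm1}, the weighted norm $(d_1^2|\xi|^2+|\eta|^2+d_3^2|aw|^2)^{1/2}$ thus contracts by a fixed factor over every interval $[t_j,t_{j+1}]$. Its growth within an interval is bounded, so $z\to0$. \eop

Let $k_{\min}$ be the infimum of the gains $k$ for which $[l\ul,l\ol]$ is safe.

\begin{corollary}\label{cor}
Fix $\tau>0$ and let $\kappa=\ol/\ul\to\infty$.
\begin{itemize}
\item[(i)] For every choice of $l$, \ $\tau k_{\min}\ge\frac12\ln\kappa-O(\ln\ln\kappa)$.
\item[(ii)] For $l=2/\ul$, \ $\tau k_{\min}=\ln(8\tau^2\kappa)-2\ln\ln\kappa+o(1)$.
\item[(iii)] For $l=\kappa^\nu/\ul$ with fixed $\nu\ge0$, \ $\tau k_{\min}=\max\{1-3\nu,\frac12\}\ln\kappa+O(\ln\ln\kappa)$.
\end{itemize}
\end{corollary}

\pf Part (i) follows from Theorem~\ref{thm3}(i). It shows that all admissible $k$ tend to infinity with $\kappa$, so the estimates for large $k$ apply. For (ii), Theorem~\ref{thm2}(i) gives $k_{\min}^2e^{k_{\min}\tau}=(8+o(1))\kappa$; now take logarithms. For (iii), Theorem~\ref{thm3}(ii) shows that the largest safe ratio is $\min\{\kappa^{3\nu}e^{k\tau},e^{2k\tau}\}$, up to a factor between $k^{-16}$ and $k^{21}$. \eop

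\begin{remark}\label{rate}\rm
The reciprocals of the roots of $\chi_h$ sum to $-k$, so some root has modulus at most $3/k$. The convergence rate of (\ref{law}) is thus at most $3/k$, even on a fixed graph. Under (\ref{old}) it is at most $3/(4+2\kappa)$. With $l=2/\ul$, Theorem~\ref{thm1} attains the rate $(\frac12-o(1))\tau/\ln\kappa$. By Corollary~\ref{cor}(i), no choice of $k$ and $l$ guarantees more than $(6+o(1))\tau/\ln\kappa$ on all networks with the given bounds.
\end{remark}

\begin{remark}\label{clf}\rm
A CLF proves tracking for every dwell time. Letting $\tau\to0$ in Theorem~\ref{thm3}(i) shows that such gains satisfy $\kappa\le Ck^{10}$, so they cannot be logarithmic in $\kappa$. The symmetry of the graph is also needed. A directed ring of three followers, all linked to the leader and with all weights equal, gives $lH$ an eigenvalue $h$ with a fixed non-real direction. If $|h|/k^2\to\infty$, two roots of $\chi_h$ are asymptotic to $\pm i\sqrt h$, and one of them is unstable. On this ring, no dwell time allows $|h|$ beyond order $k^2$.
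\end{remark}

Finally, we admit disturbances and periods without connectivity. Theorem 2 of Hong et al.\ (2018) bounds the error when the graph is connected for a sufficiently large share of the time. For the gains below, any share above $2/3$ is enough.

\begin{theorem}\label{thm4}
Let (\ref{new}) hold with $l\ul\ge3/2$, and let the switching have dwell time $\tau$. Suppose that the connected graphs have spectra in $[\ul,\ol]$ and the others in $[0,\ol]$. Suppose also that, for some $T,\theta>0$, the graph is connected for a total time of at least $(\frac23+\theta)T$ in each window $[jT,(j+1)T)$. Then (\ref{agents}) under (\ref{law}) satisfies
$$
\limsup_{t\to\infty}\frac{|z(t)|}{\sqrt n}\le\frac{4k^2K^2e^{3T/k}}{3\theta}\,\Delta ,
$$
with $K$ as in Theorem~\ref{thm1}. If $\Delta=0$, tracking is exponential.
\end{theorem}

\pf Let $\tilde\beta(t)=a/2$ while the graph is connected, and $\tilde\beta(t)=-a$ otherwise. Any interval $[t',t]$ consists of complete switching intervals and at most two incomplete ones. By Lemma~\ref{lem2}, the transition matrix $\Phi$ of the undisturbed system satisfies $\|\Phi(t,t')\|\le K^2\exp(-\int_{t'}^t\tilde\beta)$. The mean of $\tilde\beta$ over each window is at least $3a\theta/2$. The incomplete windows in $[t',t]$ have total length at most $2T$, and $\theta\le1/3$. Hence
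$$
\|\Phi(t,t')\|\le K^2e^{3aT}e^{-3a\theta(t-t')/2}.
$$
The disturbances add $(g\delta_i^1+\delta_i^2,\ \delta_i^2,\ -g\delta_i^1-\delta_i^2)$ to $(\dot y_i,\dot\eta_i,\dot w_i)$. For $k\ge4$, the resulting input to $z$ has norm at most $2k\sqrt n\,\Delta$. Variation of constants gives the claim. \eop

For a numerical example, let all weights be $1$ and admit every connected graph on $n$ followers. If follower $i$ is at distance $m_i$ from the leader, the Cauchy--Schwarz inequality along a shortest path gives $\xi_i^2\le m_i\,\xi^TH\xi$. Since $\sum_im_i\le n(n+1)/2$ and $\|L\|\le n$, we may take
$$
\ul=\frac{2}{n(n+1)},\qquad \ol=n+1,\qquad l=\frac2{\ul}=n(n+1).
$$
Condition (\ref{old}) then requires $k\ge4+n(n+1)^2$, whereas (\ref{new}) holds with $k\sim(3\ln n)/\tau$.

For $n=100$ and $\tau=0.2$ we have $l\ol=1\,020\,100$. Condition (\ref{old}) requires $k\ge1\,020\,104$, and the rate on a fixed graph is then below $3\cdot10^{-6}$. The first term of (\ref{Gamma}), which ignores the dwell time, requires $k>1010$. Since $\Gamma(40,0.2)\approx1.17\cdot10^6$, Theorem~\ref{thm1} permits $k=40$ with the same $l$, and guarantees the rate $1/80$.

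\section{Conclusions}

For the law (\ref{law}) on connected undirected graphs with a known dwell time, the gain $k$ need only grow logarithmically with the eigenvalue ratio. The condition obtained is explicit. For fixed $\tau$ and $l\ul$ it is asymptotically exact over all networks with given spectral bounds, and raising $l$ saves at most a further factor of two in $k$ as the ratio grows. A particular family of graphs may tolerate smaller gains. Our transient and disturbance bounds contain the factor $K$, which grows with $l\ol$, and we do not claim that they, or the share $2/3$, are optimal.

\section*{References}
\begin{description}
\item Chen, Y., Liu, T., \& Huang, J. (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975.

\item Fax, J. A., \& Murray, R. M. (2004). Information flow and cooperative control of vehicle formations, {\it IEEE Trans. Automatic Control}, 49(9), 1465--1476.

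\item Gao, L., Zhang, J., \& Chen, W. (2012). Second-order consensus for multiagent systems under directed and switching topologies, {\it Mathematical Problems in Engineering}, 2012, Article 273140.

\item Geromel, J. C., \& Colaneri, P. (2006). Stability and stabilization of continuous-time switched linear systems, {\it SIAM J. Control and Optimization}, 45(5), 1915--1930.

\item Hong, Y., Chen, G., \& Bushnell, L. (2008). Distributed observers design for leader-following control of multi-agent networks, {\it Automatica}, 44(3), 846--850.

\item Hong, Y., Chen, G., \& Bushnell, L. (2018). Distributed observers design for leader-following control of multi-agent networks (extended version), arXiv:1801.00258.

\item Hong, Y., Hu, J., \& Gao, L. (2006). Tracking control for multi-agent consensus with an active leader and variable topology, {\it Automatica}, 42(7), 1177--1182.

\item Koo, S., Lee, J. G., \& Shim, H. (2026). On stability of a distributed observer over switching networks: The case of commutative coupling, arXiv:2609.26065.

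\item Markus, L., \& Yamabe, H. (1960). Global stability criteria for differential systems, {\it Osaka Mathematical Journal}, 12, 305--317.

\item Meissner, E. (1918). Ueber Sch\"uttelerscheinungen in Systemen mit periodisch ver\"anderlicher Elastizit\"at, {\it Schweizerische Bauzeitung}, 72(11), 95--98.

\item Morse, A. S. (1996). Supervisory control of families of linear set-point controllers, Part 1: Exact matching, {\it IEEE Trans. Automatic Control}, 41(10), 1413--1431.

\item Su, Y., \& Huang, J. (2012). Stability of a class of linear switching systems with applications to two consensus problems, {\it IEEE Trans. Automatic Control}, 57(6), 1420--1430.

\item Valcher, M. E., \& Zorzan, I. (2017). On the consensus of homogeneous multi-agent systems with arbitrarily switching topology, {\it Automatica}, 84, 79--85.

\item Yang, T., Grip, H. F., Saberi, A., Zhang, M., \& Stoorvogel, A. A. (2014). Synchronization in time-varying networks of non-introspective agents without exchange of controller states, {\it Proc. American Control Conference}.
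\end{description}

\end{document}
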